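\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ty}{\tilde{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}

\title{Self-Distillation $\approx$ Inexact Gradient Descent:\\
A Short Proof of Label Recovery for Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-distillation trains a network on a mixture of the observed labels and its own predictions. Dong, Hou, Lu and Zhang showed that, on clustered data with corrupted labels, it drives a wide two-layer network to the ground truth labels in $\ell_2$. Their proof analyzes a second network, trained on the cluster centers, and then compares the two trajectories. We give a short proof with no second trajectory. It uses one descent inequality twice, first for the cluster averages of the error and then for the whole error. The only outside result needed is the matrix Chernoff bound. We recover the full theorem, with the same learning rate and schedule constants, under weaker conditions on the schedule, the cluster radius and the width.
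\end{abstract}

\section{Introduction}

In distillation, the predictions of a network serve as training targets \cite{hinton}. Dong, Hou, Lu and Zhang \cite{dong} explain its benefit by the order in which a network learns: informative components of the labels are fitted before noise. They call this Anisotropic Information Retrieval (AIR), and they exploit it with an algorithm that gradually replaces the observed labels by the network's predictions. Their main theorem says that the outputs converge to the ground truth labels without early stopping, even when almost half of the labels in every cluster are wrong.

The proof in \cite{dong} takes an indirect route. It moves every input to its cluster center and analyzes training on the collapsed data. It then transfers the result to the real data by a coupled induction on the distances between the two weight sequences and between the two output sequences. A third analysis handles the late iterations. This paper asks: \textbf{can the real trajectory be analyzed directly?}

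It can. Near the initialization, the Jacobian on the real data is large on vectors that are constant on clusters, and small on vectors whose cluster averages vanish. Each self-distillation step is therefore a slightly inexact gradient step on the cluster-averaged error. Once the weight of the observed labels is small, it is an exact gradient step on the whole error. The same inequality controls both situations.

\subsection{Contributions}

\begin{itemize}
\item We prove Theorem 1 of \cite{dong} with three short lemmas and two inductions. The complete argument is in Appendix \ref{app}. It uses no auxiliary trajectory and imports no lemma about neural networks.
\item The argument needs less than the original statement assumes. The second slow-decay condition is dropped, the cluster radius no longer depends on the input dimension, and a smaller width suffices. All constants are explicit.
\end{itemize}

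\section{Noisy Label Refinery}

\subsection{Related Works}

Mixing noisy labels with current predictions goes back at least to \cite{reed}. The data model, the subspace of cluster-constant vectors and the comparison with a network trained on the centers come from Li, Soltanolkotabi and Oymak \cite{li}, who studied early stopping. A more general splitting of the Jacobian into fast and slow directions appears in \cite{lowrank}. Zhou et al.\ \cite{zhou} analyze a related label refinery, again by comparing two trajectories, and obtain an error bound that depends on the noise level. Other work on self-distillation studies retraining in kernel or linear models \cite{mobahi,das,dang}. We know of no proof of the theorem of \cite{dong} other than the original one.

Our proof borrows several ideas. From \cite{dong} we keep the times $T_1,T_2$ and the treatment of the label function, whose weight is small before $T_1$ and which is saturated afterwards. Lemma \ref{lem:step} adapts the standard descent estimate for a gradient with error \cite{fs} to a moving target, as in online tracking \cite{bedi}. The potential in our second stage is the residual-plus-path-length potential of Oymak and Soltanolkotabi \cite{shortest}, with a term added for the remaining motion of the target. The elementary Jacobian bounds and the use of matrix Chernoff at initialization follow \cite{moderate}. Normalizing by the mean to get a relative estimate is familiar from spectral sparsification \cite{ss}. Our contribution is to apply the descent estimate to the projected error of the real network, which makes the comparison of trajectories unnecessary.

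\subsection{The Self-distillation Algorithm}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and scalar functions act entrywise. The network is $f(W,x)=v^T\phi(Wx)$ with $W\in\R^{k\times d}$ and $k$ even. The vector $v$ is fixed, with $k/2$ entries equal to $1/\sqrt k$ and $k/2$ equal to $-1/\sqrt k$. For a matrix $X$ with rows $x_1,\dots,x_n$, let $f(W,X)=(f(W,x_i))_{i\le n}$.

The algorithm takes observed labels $y\in\{-1,1\}^n$, a label function $h$, interpolation coefficients $\alpha_t\in[0,1]$ and a learning rate $\eta$. Starting from $W_0$ with independent $\mathcal N(0,1)$ entries, it iterates
\begin{equation}\label{eq:alg}
\hat y_t=\alpha_t y+(1-\alpha_t)h(f(W_t,X)),\qquad
W_{t+1}=W_t-\eta\,\nabla_W\tfrac12\|f(W,X)-\hat y_t\|^2\Big|_{W=W_t},
\end{equation}
where $\hat y_t$ is held fixed in the differentiation.

\subsection{Theoretical Foundation of Self-Distillation}

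\begin{definition}[Noisy clusterable dataset \cite{li,dong}]
An $(\epsilon,\rho)$ dataset consists of unit vectors $x_1,\dots,x_n\in\R^d$, partitioned into $K$ clusters, with observed and ground truth labels $y,\ty\in\{-1,1\}^n$, such that:
\begin{itemize}
\item cluster $l$ has at least $c_{low}n/K$ points, all within distance $\epsilon$ of a unit vector $c_l$, where $c_{low},\epsilon>0$;
\item $\ty$ is constant on each cluster and differs from $y$ on at most a fraction $\rho<\frac12$ of that cluster.
\end{itemize}
\end{definition}

\begin{definition}[Network covariance \cite{li,dong}]
For a matrix $D$ with $d$ columns, $\lambda(D)$ is the least eigenvalue of
\[
\Sigma(D)=(DD^T)\odot\E\big[\phi'(Dg)\phi'(Dg)^T\big],\qquad g\sim\mathcal N(0,I_d),
\]
where $\odot$ is the entrywise product.
\end{definition}

Let $C$ have rows $c_1,\dots,c_K$. As in \cite{dong}, $\Lambda=\min(\lambda(C),\lambda(X))$ is taken to be positive. Given $\Gamma\ge1$ and $\delta\in(0,1)$, we abbreviate
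\[
\gamma=1-2\rho,\qquad \lambda=\lambda(X),\qquad
\mu=\frac{c_{low}\lambda(C)}{\Gamma^2K},\qquad
B=\Gamma\sqrt{32n\log\tfrac8\delta}.
\]
In this notation, the learning rate, label function and times of \cite{dong} are
\[
\eta=\frac1{2\Gamma^2n},\quad
h(x)=\max\Big(-1,\min\Big(1,\frac{4x}\gamma\Big)\Big),\quad
T_1=\Big\lceil\frac{80}\mu\log\frac B\gamma\Big\rceil,\quad
T_2=\min\Big\{t:\alpha_t<\frac1{24\sqrt n}\Big\}.
\]

\begin{theorem}\label{thm}
Run \eqref{eq:alg} on an $(\epsilon,\rho)$ dataset, with an activation satisfying $|\phi'|,|\phi''|\le\Gamma$. Let $\alpha_t$ be nonincreasing with limit $0$, and suppose that
\begin{equation}\label{eq:schedule}
2\sqrt n\,(\alpha_t-\alpha_{t+1})\le\frac{\mu\gamma}{512}\quad\text{for }t<T_2,
\qquad \alpha_{T_1}\ge1-\frac{\mu\gamma}{128}.
\end{equation}
Suppose also that the radius and the width satisfy
\begin{equation}\label{eq:size}
\epsilon\le\frac{\gamma}{32BT_2},\qquad
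k\ge\frac{800\Gamma^2n}{\lambda}\Big(T_2^2\log\frac8\delta+\frac1\lambda\Big).
\end{equation}
Then, with probability at least $1-\delta$,
\[
\lim_{t\to\infty}\|f(W_t,X)-\ty\|=0 .
\]
On the same event, $W_t$ converges and $\ty_if(W_t,x_i)\ge3\gamma/8$ for all $i$ and all $t\ge T_1$.
\end{theorem}

Theorem \ref{thm} contains Theorem 1 of \cite{dong}. That theorem assumes \eqref{eq:schedule} with the same constants. It also assumes a bound on $|\phi(0)|$, a second lower bound on $\alpha_{T_1}$ and slow decay after $T_2$, none of which we use. Its conditions on the radius and the width are
\[
\epsilon=O\Big(\frac{\gamma^2}{\sqrt{nd}\,T_2\log\frac1\delta}\Big),\qquad
k=\Omega\Big(\max\Big\{\frac{K^3\log\frac1\delta}{c_{low}^3\Lambda^3},\ \frac{nT_2K}{c_{low}\Lambda},\ \frac{n^3T_2^4\log\frac1\delta}{\gamma^2},\ \frac n\Lambda\log\frac n\delta\Big\}\Big).
\]
As in the proof given there, the hidden constants depend on $\Gamma$ and absorb the ratio of $\log\frac8\delta$ to $\log\frac1\delta$, which is at most $4$ for $\delta\le\frac12$. This radius condition implies ours because $\gamma\le1\le d$ and $\log\frac8\delta\ge1$. For the width, put $M=\max(\lambda^{-3},n^3T_2^4)$. Since $c_{low}\le1$ and $\Lambda\le\lambda$, the first and third terms give $k=\Omega(M\log\frac8\delta)$. Both $1/\lambda$ and $nT_2$ are at most $M^{1/3}$, so $nT_2^2/\lambda\le M$ and $n/\lambda^2\le M$. Hence \eqref{eq:size} asks for a width of at most $1600\Gamma^2M\log\frac8\delta$.

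\subsection{Self-Distillation $\approx$ Inexact Gradient Descent}

Let $z_t=\alpha_ty+(1-\alpha_t)\ty$ be the target that the algorithm would use if its own labels were all correct. This target is deterministic and moves slowly, and its cluster averages have the correct sign with margin $\gamma$. We measure the error against $z_t$ at all times. Until $T_2$ we follow the cluster averages of this error. The variation within clusters and the mistakes of $h$ then enter together as one additive error in the gradient. After $T_2$ we follow the whole error, and the gradient is exact.

This removes the run on the cluster centers, the average Jacobian, the two Jacobian perturbation lemmas and the coupled induction of \cite{dong}. It also avoids two steps of that proof which need repair. First, Lemma 8 there bounds the difference between the outputs of the two runs by a multiple of $t$, although they generally differ at $t=0$. Our Lemma \ref{lem:init} accounts for this initial difference. Second, the final step there bounds the least singular value of the initial Jacobian on $X$ below by $\sqrt{c_{low}n\Lambda/(2K)}$, whereas the lemma it quotes gives $\sqrt{\lambda(X)/2}$. A bound of the latter order suffices for us.

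\section{Conclusion and Discussion}

Label recovery by self-distillation follows from the anisotropy of the Jacobian and one descent inequality. The proof also separates the roles of the hypotheses. The eigenvalue $\lambda(C)$ and the slow decay of $\alpha_t$ are used to find the correct signs and keep them until $T_2$. After that, the target has less than $1/12$ left to travel, and its speed does not matter. The eigenvalue $\lambda(X)$ governs the final convergence and the width. We have not tried to optimize \eqref{eq:size}, and the analysis remains confined to weights near their initialization.

\appendix

\section{Proof Details}\label{app}

We first record the sizes of the parameters. Summing the cluster sizes gives $c_{low}\le1$. The diagonal entries of $\Sigma(X)$ and $\Sigma(C)$ are at most $\Gamma^2$, so $\eta\lambda\le1$ and $\mu\le1$. Also $B\ge8\sqrt n$. Since $\alpha_0\ge\alpha_{T_1}\ge\frac{127}{128}$ and $\alpha_{T_2}<\frac1{24}$, we have $T_1<T_2$ and $\alpha_0-\alpha_{T_2}\ge\frac12$. Summing \eqref{eq:schedule} over $t<T_2$ and then using \eqref{eq:size} gives
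\begin{equation}\label{eq:small}
T_2\ge\frac{512\sqrt n}{\mu},\qquad 6\sqrt n\,\epsilon\le\frac\gamma{T_2}\le\frac{\mu\gamma}{512}.
\end{equation}

\subsection{Neural Network Properties}

To absorb the learning rate, use the parameter $\theta=W/\sqrt\eta$, viewed as a vector in $\R^{kd}$. Let $J(\theta)$ be the Jacobian of $\theta\mapsto f(W,X)$. With $J_t=J(\theta_t)$, $u_t=f(W_t,X)$ and $r_t=u_t-\hat y_t$, the algorithm becomes
\[
\theta_{t+1}=\theta_t-J_t^Tr_t .
\]
Row $i$ of $J(\theta)$ consists of the blocks $\sqrt\eta\,v_j\phi'(w_j^Tx_i)x_i$, where $w_1,\dots,w_k$ are the rows of $W$. It has norm at most $\sqrt\eta\,\Gamma$ and is $(\eta\Gamma/\sqrt k)$-Lipschitz in $\theta$. Summing squares over the rows, we get for all $\theta,\theta'$
\begin{equation}\label{eq:smooth}
\|J(\theta)\|\le\frac1{\sqrt2},\qquad
\|J(\theta)-J(\theta')\|\le L\|\theta-\theta'\|,\qquad L=\sqrt{\frac\eta{2k}} .
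\end{equation}
Set
\[
\sigma=\tfrac12\sqrt{\eta\lambda},\qquad R=BT_2+2/\sigma,\qquad \cU=\{\theta:\|\theta-\theta_0\|\le R\}.
\]
The width condition says exactly that $k\ge25(B^2T_2^2+4/\sigma^2)/\lambda$. Hence $k\ge25R^2/(2\lambda)$, and
\begin{equation}\label{eq:LR}
LR\le\tfrac15\sqrt{\eta\lambda}\le\tfrac12 .
\end{equation}

Let $P$ be the orthogonal projection of $\R^n$ that replaces each coordinate by its cluster average, and let $Q=I-P$. The first lemma says that the initial output is bounded and nearly constant on clusters.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta/2$, we have $\|u_0\|\le B/2$ and $\|Qu_0\|\le\epsilon B/2$.
\end{lemma}

\begin{proof}
Fix a matrix $X'$ whose rows satisfy $\|x_i-x_i'\|\le\tau$, and let $Z=u_0-f(W_0,X')$. Pairing neurons with opposite output weights gives $Z_i=k^{-1/2}\sum_{j\le k/2}(\xi_j-\xi_j')$, where the $\xi_j,\xi_j'$ are independent copies of $\xi=\phi(g^Tx_i)-\phi(g^Tx_i')$. Each difference $\xi_j-\xi_j'$ is symmetric. Since $|\xi|\le\Gamma|g^T(x_i-x_i')|$, its even moments are at most those of $\mathcal N(0,4\Gamma^2\tau^2)$. Expanding powers of the sum shows that the even moments of $Z_i$ are at most those of $\mathcal N(0,2\Gamma^2\tau^2)$. By convexity,
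\[
\E\exp\Big(\frac{\|Z\|^2}{8n\Gamma^2\tau^2}\Big)\le\frac1n\sum_{i=1}^n\E\exp\Big(\frac{Z_i^2}{8\Gamma^2\tau^2}\Big)\le\sqrt2 ,
\]
and Markov's inequality gives $\Pr(\|Z\|>\tau B/2)\le\sqrt2\,\delta/8\le\delta/4$.

Apply this twice. For $X'=0$ and $\tau=1$, we have $Z=u_0$ because $\sum_jv_j=0$. For $x_i'$ the center of the cluster of $x_i$ and $\tau=\epsilon$, we have $QZ=Qu_0$.
\end{proof}

The second lemma is the form of AIR that we need. It uses the following case of the matrix Chernoff bound \cite[Theorem 1.1]{tropp}. If $Y_1,\dots,Y_k$ are independent positive semidefinite $n\times n$ matrices with $\|Y_j\|\le b$ and $\sum_j\E Y_j=I$, then the spectrum of $\sum_jY_j$ lies in $[\frac12,2]$ except with probability at most
\[
n(2/e)^{1/(2b)}+n(e/4)^{1/b}\le2ne^{-1/(8b)}.
\]

\begin{lemma}\label{lem:air}
With probability at least $1-\delta/2$, for all $\theta\in\cU$ and $a\in\R^n$,
\[
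\|J(\theta)^Ta\|\ge\sigma\|a\|,\qquad
\|J(\theta)^TPa\|\ge\frac{\sqrt\mu}3\|Pa\|,\qquad
\|J(\theta)^TQa\|\le3\epsilon\|Qa\| .
\]
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma(X)$ and $\|a\|_*=\sqrt{\eta\,a^T\Sigma a}$, so that $\|a\|_*\ge\sqrt{\eta\lambda}\,\|a\|$. We have $J_0J_0^T=\frac\eta k\sum_jG_j$, where $G_j$ is the Gram matrix of the vectors $\phi'(w_j^Tx_i)x_i$, $i\le n$, at initialization. The $G_j$ are independent and positive semidefinite, with mean $\Sigma$ and trace at most $\Gamma^2n$. Apply the Chernoff bound to $Y_j=\frac1k\Sigma^{-1/2}G_j\Sigma^{-1/2}$ with $b=\Gamma^2n/(k\lambda)$. By \eqref{eq:size} and $T_2^2\ge n$, the failure probability is at most $2n(\delta/8)^n\le\delta/2$. Otherwise $\|a\|_*/\sqrt2\le\|J_0^Ta\|\le\sqrt2\,\|a\|_*$ for all $a$. On $\cU$, \eqref{eq:smooth} and \eqref{eq:LR} give $\|(J(\theta)-J_0)^Ta\|\le\frac15\|a\|_*$. Therefore
\begin{equation}\label{eq:equiv}
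\tfrac12\|a\|_*\le\|J(\theta)^Ta\|\le2\|a\|_* ,
\end{equation}
which proves the first claim.

For the other two, regard $\psi(x)=\phi'(g^Tx)x$ as a square-integrable random vector. Then $\Sigma(X)$ and $\Sigma(C)$ are the $L^2$ Gram matrices of the $\psi(x_i)$ and of the $\psi(c_l)$. For $x_i$ in cluster $l$,
\[
\|\psi(x_i)-\psi(c_l)\|_{L^2}\le\Gamma\|x_i-c_l\|+\Gamma\|g^T(x_i-c_l)\|_{L^2}\le2\Gamma\epsilon .
\]
Let $\bar a\in\R^K$ list the sums of $a$ over the clusters. Replacing each $x_i$ by its center in $\|a\|_*=\sqrt\eta\,\|\sum_ia_i\psi(x_i)\|_{L^2}$ gives
\[
\Big|\,\|a\|_*-\sqrt{\eta\,\bar a^T\Sigma(C)\bar a}\,\Big|\le2\Gamma\epsilon\sqrt\eta\sum_i|a_i|\le\sqrt2\,\epsilon\|a\| .
\]
If $a=Pa$, then $\|\bar a\|^2\ge(c_{low}n/K)\|a\|^2$. Hence $\|a\|_*\ge(\sqrt{\mu/2}-\sqrt2\,\epsilon)\|a\|\ge\frac23\sqrt\mu\,\|a\|$, since $\epsilon\le\sqrt\mu/100$ by \eqref{eq:small}. If $a=Qa$, then $\bar a=0$ and $\|a\|_*\le\sqrt2\,\epsilon\|a\|$. Both claims now follow from \eqref{eq:equiv}.
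\end{proof}

\subsection{Proof of the Theorem}

The conclusions of Lemmas \ref{lem:init} and \ref{lem:air} hold together with probability at least $1-\delta$. We assume them from now on, and the rest is deterministic. Define
\[
z_t=\alpha_ty+(1-\alpha_t)\ty,\qquad e_t=u_t-z_t,\qquad\text{so that}\qquad
r_t-e_t=(1-\alpha_t)(\ty-h(u_t)).
\]
The entries of $z_t$ and $\hat y_t$ lie in $[-1,1]$. The first stage applies the next lemma with $\Pi=P$, and the second applies it with $\Pi=I$.

\begin{lemma}\label{lem:step}
Let $\Pi$ be an orthogonal projection and $s\in[0,1]$. If $\|\Pi e_t\|\le R$ and $\|J_t^T\Pi e_t\|\ge s\|\Pi e_t\|$, then
\[
\|\Pi e_{t+1}\|\le\|\Pi e_t\|-\frac s2\|J_t^T\Pi e_t\|+\|J_t^T(r_t-\Pi e_t)\|+2\sqrt n\,(\alpha_t-\alpha_{t+1}).
\]
\end{lemma}

\begin{proof}
Put $a=\Pi e_t$, $p=J_t^Tr_t$ and $\Delta=u_{t+1}-u_t$. By \eqref{eq:smooth}, $\|\Delta\|^2\le\frac12\|p\|^2$ and $\|\Delta+J_tp\|\le\frac L2\|p\|^2$. Since $L\|a\|\le\frac12$ by \eqref{eq:LR},
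\begin{align*}
\|a+\Delta\|^2&\le\|a\|^2-2\langle J_t^Ta,p\rangle+\|p\|^2\\
&=\|a\|^2-\|J_t^Ta\|^2+\|p-J_t^Ta\|^2\\
&\le\Big(\|a\|-\frac s2\|J_t^Ta\|\Big)^2+\|p-J_t^Ta\|^2 .
\end{align*}
The bracket is nonnegative, so $\|a+\Delta\|\le\|a\|-\frac s2\|J_t^Ta\|+\|p-J_t^Ta\|$. Finally, $\Pi e_{t+1}=\Pi(a+\Delta+z_t-z_{t+1})$ and $\|z_t-z_{t+1}\|\le2\sqrt n\,(\alpha_t-\alpha_{t+1})$.
\end{proof}

\subsubsection{The First Stage: Tracking the Cluster Averages}

We show by induction that, for $0\le t\le T_2$,
\begin{equation}\label{eq:ind}
\|\theta_t-\theta_0\|\le Bt,\qquad \|Pe_t\|\le\Big(1-\frac\mu{30}\Big)^tB+\frac\gamma4 .
\end{equation}
This holds at $t=0$ because $\|e_0\|\le B/2+\sqrt n\le B$. Suppose that it holds at some $t\le T_2$.

\emph{The outputs.} The segment from $\theta_0$ to $\theta_t$ lies in $\cU$, where $\|QJ(\theta)\|\le3\epsilon$ by Lemma \ref{lem:air}. Integrating along it and using \eqref{eq:size},
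\[
\|Qu_t\|\le\epsilon B/2+3\epsilon BT_2\le\gamma/8 .
\]
Since $u_t-Pz_t=Pe_t+Qu_t$, it follows that $\|u_t-Pz_t\|\le\|Pe_t\|+\gamma/8$. For $t\ge T_1$ we have $(1-\mu/30)^tB\le(\gamma/B)^2B\le\gamma/8$, and so
\begin{equation}\label{eq:close}
\|u_t-Pz_t\|\le\gamma/2\qquad\text{if }T_1\le t\le T_2 .
\end{equation}

\emph{The labels.} At most a fraction $\rho$ of each cluster is corrupted, so $\ty_i(Pz_t)_i\ge1-2\rho\alpha_t\ge\gamma$ for every $i$. In particular, $h(Pz_t)=\ty$. If $t\ge T_1$, then \eqref{eq:close} gives $\ty_i(u_t)_i\ge\gamma/2$, so $h(u_t)=\ty$ and $r_t=e_t$. If $t<T_1$, then $1-\alpha_t\le\mu\gamma/128$, while $\|h(u_t)-h(Pz_t)\|\le\frac4\gamma\|u_t-Pz_t\|$. In both cases,
\begin{equation}\label{eq:label}
\|r_t-e_t\|\le\frac\mu{32}\Big(\|Pe_t\|+\frac\gamma8\Big).
\end{equation}

\emph{The step.} Now let $t<T_2$. Write $r_t-Pe_t=Qe_t+(r_t-e_t)$ and note that $\|Qe_t\|\le\|Qu_t\|+\|z_t\|\le2\sqrt n$. Lemma \ref{lem:air}, \eqref{eq:smooth} and \eqref{eq:label} bound the error in the gradient:
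\[
\|J_t^T(r_t-Pe_t)\|\le6\sqrt n\,\epsilon+\frac\mu{45}\Big(\|Pe_t\|+\frac\gamma8\Big).
\]
Since $\theta_t\in\cU$ and $\|Pe_t\|\le2B\le R$, Lemma \ref{lem:step} applies with $\Pi=P$ and $s=\sqrt\mu/3$. Together with \eqref{eq:schedule} and \eqref{eq:small}, it gives
\[
\|Pe_{t+1}\|\le\Big(1-\frac\mu{18}+\frac\mu{45}\Big)\|Pe_t\|+\Big(\frac1{360}+\frac2{512}\Big)\mu\gamma
\le\Big(1-\frac\mu{30}\Big)\|Pe_t\|+\frac\mu{30}\cdot\frac\gamma4 .
\]
Moreover, $\|r_t\|\le\|u_t-Pz_t\|+2\sqrt n\le B+3\sqrt n\le\sqrt2\,B$, so $\|\theta_{t+1}-\theta_t\|\le B$ by \eqref{eq:smooth}. This proves \eqref{eq:ind} at $t+1$.

\subsubsection{The Second Stage: Converging to the Ground Truth}

For $t\ge T_2$, define
\[
\Phi_t=\|e_t\|+2\sqrt n\,\alpha_t+\frac\sigma2\sum_{m=T_2}^{t-1}\|\theta_{m+1}-\theta_m\| .
\]
We show by induction that $\Phi_t\le\frac58$. Since $Q\ty=0$, we have $e_t=(u_t-Pz_t)-\alpha_tQy$. Thus \eqref{eq:close} gives $\Phi_{T_2}\le\gamma/2+3\sqrt n\,\alpha_{T_2}\le\frac58$.

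Suppose that $\Phi_t\le\frac58$. Then $\|\theta_t-\theta_0\|\le BT_2+2\Phi_t/\sigma\le R$, so $\theta_t\in\cU$. Also
\[
\|u_t-\ty\|\le\|e_t\|+2\sqrt n\,\alpha_t\le\tfrac58 ,
\]
so $\ty_i(u_t)_i\ge\frac38>\frac\gamma4$ for every $i$. Hence $h(u_t)=\ty$, $r_t=e_t$ and $\theta_{t+1}-\theta_t=-J_t^Te_t$. Lemma \ref{lem:step} with $\Pi=I$ and $s=\sigma$ now says exactly that $\Phi_{t+1}\le\Phi_t$, which completes the induction.

The bound on $\Phi_t$ shows that the step lengths are summable, so $W_t$ converges. By the first inequality of Lemma \ref{lem:air}, for $t\ge T_2$,
\[
\|f(W_t,X)-\ty\|\le\|e_t\|+2\sqrt n\,\alpha_t\le\frac{\|\theta_{t+1}-\theta_t\|}\sigma+2\sqrt n\,\alpha_t\longrightarrow0 .
\]
Along the way, we showed that the margin is at least $\gamma/2$ for $T_1\le t\le T_2$ and at least $\frac38$ afterwards. Theorem \ref{thm} is proved. \qed

\end{document}
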